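\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Wasserstein Stability and Dimensionality Reduction\\ for Kernel Regression via Test Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eckstein, Iske and Trabs showed that kernel regression is stable under Wasserstein perturbations of the data, and deduced an error bound for kernel regression after principal component analysis (PCA). We give a short proof of their stability theorem, under both of its alternative hypotheses and with no loss in the constants. It consists of subtracting two normal equations and inserting a test function. The same idea proves their error bound for PCA from three variance computations and Markov's inequality. No exponential concentration inequality and no earlier convergence result for kernel regression or PCA is needed.
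\end{abstract}

\section{Introduction}

Regression functions are often fitted to inputs which are themselves estimates. A typical case is PCA, where the inputs are projected onto a subspace computed from the sample. This subspace is slightly tilted against its population counterpart. The actual and the ideal training data may therefore have disjoint supports, although each point has moved very little. The Wasserstein distance $W_1$ captures this kind of closeness.

\citet{EIT} proved that if the data distribution moves by $w$ in $W_1$, then the kernel regression function with regularization parameter $\lambda$ moves by at most $Bw/\sqrt\lambda$ in $L^2$. The factor $B$ involves only the supremum and Lipschitz norms of one of the two functions. This is their main theorem, restated as Theorem~\ref{thm:stab} below. Its principal application is an error bound for PCA followed by kernel regression, which is contained in Theorem~\ref{thm:pca}. The purpose of this paper is to give simpler proofs of both results.

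\medskip
The original proof of the stability theorem, which is the only one we know of, starts from the resolvent formula for the two regression functions. It expresses the $L^2$ norm through an operator square root by polar decomposition, and it imports a resolvent bound which \citet{CDV} obtained from a Neumann series. Three Hilbert space valued integrals are then estimated along optimal couplings.

We do not solve the normal equations. Their difference, tested against a function $g$, is the integral of a real-valued Lipschitz function against the difference of the two distributions, and $W_1$ bounds such an integral directly. Each of the two hypotheses of the theorem then calls for one choice of $g$ and one completion of a square. Under the Wasserstein hypothesis, no operator appears at all.

For the application to PCA, \citet{EIT} introduce an auxiliary estimator trained on the ideal inputs. Besides the stability theorem, they use a Bernstein inequality for Hilbert--Schmidt operators, the oracle inequality of \citet{SHS}, which rests on empirical process theory, and the PCA risk bound of \citet{RW}. We instead subtract the normal equations of the actual estimator and of the population problem. This removes the auxiliary estimator and all three external results. It also shows that a fourth moment suffices in place of sub-Gaussian tails.

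\medskip
The ingredients have a history. Comparing optimality conditions is the standard way to prove stability of kernel methods \citep[see, e.g.,][]{BE,SC,CXZ}. These arguments typically retain only the convexity of the penalty, which leads to the order $1/\lambda$. The order $1/\sqrt\lambda$ comes from also retaining the quadratic term of the loss, as is usual in energy estimates. Our Lipschitz estimate is a scalar form of the coupling estimates of \citet{EIT}, and our basic identity is the weak form of their resolvent decomposition. The sampling term $V$ in Proposition~\ref{prop:general} is treated as by \citet{SZ}. The quantity $U$ there is taken from \citet{LGZ}; see also \citet{GLZ}, who compare empirical and population norms by a second order expansion of inverse operators. Our treatment of PCA is the curvature argument of \citet[Lemma~4.2 and Corollary~4.1]{VL}, which we reproduce in full.

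Among related works, \citet{ZXS} prove Lipschitz dependence of kernel estimators on the distribution for general losses, and \citet{BHW} study kernel regression with predicted inputs, obtaining minimax rates in factor models. For exact inputs and a well-specified model, \citet{MR} give an elementary analysis of the expected risk based on exchangeability.

\medskip
Section~\ref{sec:kernel} fixes the setting and states the stability theorem. Section~\ref{sec:dimred} treats dimensionality reduction, first in general and then for PCA. Section~\ref{sec:proofs} contains the proofs, none of which relies on a result from the works cited above.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\op}$ and $\|\cdot\|_2$ for the operator and Hilbert--Schmidt norms, and $\|g\|_{\Lip}$ for the smallest Lipschitz constant of $g$.

\section{Kernel Regression and Stability}\label{sec:kernel}

\subsection{Kernel Regression Setting}

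Let $\mathcal X\subseteq\R^D$, $\mathcal Y\subseteq[-M,M]$ and $\mathcal Z=\mathcal X\times\mathcal Y$. Let $\cH$ be a reproducing kernel Hilbert space on $\mathcal X$ with inner product $\langle\cdot,\cdot\rangle$ and kernel $K$, and put $K_x=K(x,\cdot)$. The condition on the kernel is that of \citet{EIT}.

\begin{assumption}\label{ass:kernel}
There are $L>0$ and a function $\phi$ with $\phi(0)=1$ and $1-\phi(r)\le L^2r^2/2$ for $r\ge0$, such that $K(x,x')=\phi(|x-x'|)$.
\end{assumption}

Thus $\|K_x\|_\cH=1$ and $\|K_x-K_{x'}\|_\cH^2=2-2K(x,x')\le L^2|x-x'|^2$. Since $g(x)=\langle g,K_x\rangle$,
\begin{equation}\label{eq:embed}
\|g\|_\infty\le\|g\|_\cH\qquad\text{and}\qquad\|g\|_{\Lip}\le L\|g\|_\cH\qquad\text{for all }g\in\cH.
\end{equation}

For a probability measure $\rho$ on $\mathcal Z$ and $\lambda>0$, let
\[
f_{\lambda,\rho}:=\argmin_{f\in\cH}\int(y-f)^2\,d\rho+\lambda\|f\|_\cH^2.
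\]
Here and below, functions of $x$ are also read as functions of $(x,y)$. The derivative of the objective in any direction $g$ vanishes at the minimizer. This is the \emph{normal equation}
\begin{equation}\label{eq:normal}
\lambda\langle f_{\lambda,\rho},g\rangle=\int(y-f_{\lambda,\rho})\,g\,d\rho\qquad\text{for all }g\in\cH.
\end{equation}
We denote by $T_\rho$ the positive operator on $\cH$ with $\langle T_\rho f,g\rangle=\int fg\,d\rho$.

\subsection{Stability Result}

We equip $\mathcal Z$ with the metric $|x-x'|+|y-y'|$. The Wasserstein distance $W_1(\rho_1,\rho_2)$ is the infimum of the mean of this metric over all couplings of $\rho_1$ and $\rho_2$. If $F\colon\mathcal Z\to\R$ is bounded and Lipschitz, then integrating $F(z)-F(z')$ against an arbitrary coupling shows that
\begin{equation}\label{eq:transport}
\int F\,d(\rho_1-\rho_2)\le\|F\|_{\Lip}\,W_1(\rho_1,\rho_2).
\end{equation}
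For $f\in\cH$ we abbreviate
\[
B(f):=\max\{1,LM\}+L\|f\|_\infty+\|f\|_{\Lip}.
\]

\begin{theorem}[{\citealp[Section~2.3]{EIT}}]\label{thm:stab}
Suppose that Assumption~\ref{ass:kernel} holds. Let $\lambda>0$, and let $\rho_1,\rho_2,\rho_3$ be probability measures on $\mathcal Z$ such that
\begin{equation}\label{eq:condW}
W_1(\rho_1,\rho_3)\le\frac{\lambda}{4L}
\end{equation}
or
\begin{equation}\label{eq:condT}
\|(T_{\rho_3}-T_{\rho_1})(T_{\rho_3}+\lambda I)^{-1}\|_{\op}\le\frac12.
\end{equation}
Then
\[
\|f_{\lambda,\rho_1}-f_{\lambda,\rho_2}\|_{L^2(\rho_3)}\le B(f_{\lambda,\rho_2})\,\frac{W_1(\rho_1,\rho_2)}{\sqrt\lambda}.
\]
\end{theorem}

Under \eqref{eq:condW}, the proof gives an additional factor $1/\sqrt2$ on the right-hand side. The following example shows that the order in $\lambda$ is optimal, and that the constant cannot be improved by more than a factor of two.

\begin{example}
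Take $\mathcal X=\R$, $\phi(r)=e^{-r^2/2}$ and $L=M=1$. For $t>0$, let
\[
\rho_1=\rho_3=\tfrac12\delta_{(0,1)}+\tfrac12\delta_{(t,-1)},\qquad
\rho_2=\tfrac12\delta_{(0,1)}+\tfrac12\delta_{(0,-1)},\qquad
\lambda=\tfrac12\big(1-\phi(t)\big).
\]
The normal equations are solved by $f_{\lambda,\rho_2}=0$ and $f_{\lambda,\rho_1}=(K_0-K_t)/(4\lambda)$. The latter function equals $1/2$ at $0$ and $-1/2$ at $t$, so the left-hand side in Theorem~\ref{thm:stab} is $1/2$. The right-hand side is $t/(2\sqrt\lambda)$, which tends to $1$ as $t\to0$.
\end{example}

\section{Dimensionality Reduction}\label{sec:dimred}

We now turn to regression on estimated inputs. We state one inequality for arbitrary reduction maps and then specialize it to PCA.

\subsection{A General Estimate}

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent with law $\rho$, and let $\rho_X$ be the law of $X$. Put $S^2=\E|X|^2$, assumed finite, and $S_n=\frac1n\sum_{i=1}^n|X_i|$. Let $P$ be a fixed reduction map and $\hat P_n$ an estimator of it, both measurable with values in $\mathcal X$. They need not be linear: $\|\hat P_n-P\|_{\op}$ stands for the smallest $c$ such that $|\hat P_n(x)-P(x)|\le c|x|$ for all $x$.

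Write $\tilde\rho$ for the law of $(P(X),Y)$. With $X_i^*=P(X_i)$ and $\hat X_i=\hat P_n(X_i)$, the ideal and the actual training data have the empirical measures
\[
\rho_n^*=\frac1n\sum_{i=1}^n\delta_{(X_i^*,Y_i)}\qquad\text{and}\qquad
\hat\rho_n=\frac1n\sum_{i=1}^n\delta_{(\hat X_i,Y_i)}.
\]
We set
\[
\hat f:=f_{\lambda,\hat\rho_n},\qquad f_\lambda:=f_{\lambda,\tilde\rho},\qquad
\cN(\lambda):=\Tr\big((T_{\tilde\rho}+\lambda I)^{-1}T_{\tilde\rho}\big).
\]
The two-step estimator is $\hat f\circ\hat P_n$. Its target is $f_{\tilde\rho}\circ P$, where $f_{\tilde\rho}(x)=\E[Y\mid P(X)=x]$.

\begin{proposition}\label{prop:general}
Suppose that Assumption~\ref{ass:kernel} holds and $\lambda\in(0,1]$. There are random variables $U,V\ge0$ with $\E U^2\le\cN(\lambda)/(n\lambda)$ and $\E V^2\le M^2/n$ such that
\[
\|\hat f\circ\hat P_n-f_\lambda\circ P\|_{L^2(\rho_X)}
\le\frac{1+U}{\sqrt\lambda}\Big(B(\hat f)\,(S+S_n)\,\|\hat P_n-P\|_{\op}+V\Big).
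\]
\end{proposition}

This inequality holds for every sample. The factor $1+U$ takes the place of condition \eqref{eq:condT}, so there is no need to show that this condition holds with high probability.

\subsection{Principal Component Analysis}

Fix $1\le d<D$. From now on, $P$ and $\hat P_n$ minimize $\E|X-QX|^2$ and $\frac1n\sum_i|X_i-QX_i|^2$, respectively, over the orthogonal projections $Q$ of rank $d$ on $\R^D$.

\begin{assumption}\label{ass:pca}
We have $\E|X|^4<\infty$, and the eigenvalues $\sigma_1\ge\dots\ge\sigma_D$ of $\Sigma=\E[XX^\top]$ satisfy $\gamma:=\sigma_d-\sigma_{d+1}>0$.
\end{assumption}

Following \citet{EIT}, we express the PCA error through a constant $\Gamma=3C_{pca}/\gamma$. They leave $C_{pca}$ unspecified. The next lemma shows that we can take
\[
C_{pca}:=\max\big\{1,\,2(\E|X|^4)^{1/2}\big\}.
\]

\begin{lemma}\label{lem:pca}
Under Assumption~\ref{ass:pca},
\[
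\E\|\hat P_n-P\|_2^2\le\frac{4\,\E|X|^4}{\gamma^2n}\le\frac{\Gamma^2}{9n}.
\]
\end{lemma}

\subsection{Estimation Error of the Two-Step Procedure}

\begin{theorem}\label{thm:pca}
Suppose that Assumptions~\ref{ass:kernel} and~\ref{ass:pca} hold. Let $\lambda\in(0,1]$ satisfy $n\lambda\ge3\cN(\lambda)$ and $\|f_\lambda-f_{\tilde\rho}\|_{L^2(\tilde\rho)}^2\le C\lambda^\beta$, where $C>0$ and $\beta\in(0,1]$. For every $\eta\in(0,1)$, with probability at least $1-\eta$,
\[
\|\hat f\circ\hat P_n-f_{\tilde\rho}\circ P\|_{L^2(\rho_X)}^2
\le\bar C\,\frac{(S^2+S_n^2)\big(\|\hat f\|_{\Lip}^2+\|\hat f\|_\infty^2+1\big)}{\eta^2n\lambda}+2C\lambda^\beta,
\]
where $\bar C=48(\Gamma+M\sqrt\Gamma)^2(2+L^2+L^2M^2)$. The same bound holds if $\hat f$ is clipped to $[-M,M]$ on the left-hand side.
\end{theorem}

\begin{remark}
This contains the first theorem of \citet[Section~3.3]{EIT}. There, $X$ is centered and sub-Gaussian, the sample size satisfies $n\lambda\ge64\log^2(6/\eta)\cN(\lambda)$, and $C\lambda^\beta$ bounds $\|f_\lambda-f_{\tilde\rho}\|_{L^2(\tilde\rho)}^2+\lambda\|f_\lambda\|_\cH^2$. These conditions imply ours. The first term of their bound has the same form as ours, again with $\bar C$ depending only on $M$, $L$ and $\Gamma$. Their second term is $3C_l\log(9/\eta)\big(\lambda^\beta+(n\lambda)^{-1}\big)$ for an unspecified constant $C_l$, and Theorem~\ref{thm:pca} gives it with $C_l=C$. The choice $\lambda=n^{-1/(1+\beta)}$ therefore recovers their rate $n^{-\beta/(1+\beta)}$ under the same conditions.

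Their bound in terms of the auxiliary estimator and their semi-supervised rates are further applications of Theorem~\ref{thm:stab}. We do not revisit these deductions.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:kernel}}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
For $f,g\in\cH$, the product rule $\|FG\|_{\Lip}\le\|F\|_\infty\|G\|_{\Lip}+\|F\|_{\Lip}\|G\|_\infty$ and \eqref{eq:embed} show that $(y-f)g$ is Lipschitz in $x$ with constant $\big(L(M+\|f\|_\infty)+\|f\|_{\Lip}\big)\|g\|_\cH$. It is Lipschitz in $y$ with constant $\|g\|_\cH$. Hence, on $\mathcal Z$,
\begin{equation}\label{eq:product}
\|(y-f)g\|_{\Lip}\le B(f)\|g\|_\cH.
\end{equation}
Put $h=f_{\lambda,\rho_1}-f_{\lambda,\rho_2}$ and $\Delta=B(f_{\lambda,\rho_2})W_1(\rho_1,\rho_2)$, which we may assume finite. Subtracting the normal equations \eqref{eq:normal} for $\rho_1$ and $\rho_2$, and using \eqref{eq:transport} and \eqref{eq:product}, we get
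\begin{equation}\label{eq:key}
\int hg\,d\rho_1+\lambda\langle h,g\rangle=\int(y-f_{\lambda,\rho_2})\,g\,d(\rho_1-\rho_2)\le\Delta\|g\|_\cH
\qquad\text{for all }g\in\cH.
\end{equation}

Under \eqref{eq:condW}, take $g=h$. Since $\|h^2\|_{\Lip}\le2L\|h\|_\cH^2$, inequalities \eqref{eq:transport} and \eqref{eq:key} give
\[
\int h^2\,d\rho_3\le\int h^2\,d\rho_1+\frac\lambda2\|h\|_\cH^2
\le\Delta\|h\|_\cH-\frac\lambda2\|h\|_\cH^2\le\frac{\Delta^2}{2\lambda}.
\]

Under \eqref{eq:condT}, take $g=T_{\rho_3}h+\lambda h$, so that $\|(T_{\rho_3}-T_{\rho_1})h\|_\cH\le\frac12\|g\|_\cH$. The left-hand side of \eqref{eq:key} equals $\|g\|_\cH^2-\langle(T_{\rho_3}-T_{\rho_1})h,g\rangle\ge\frac12\|g\|_\cH^2$. Thus $\|g\|_\cH\le2\Delta$, and $4\langle u,v\rangle\le\|u+v\|_\cH^2$ yields
\[
\int h^2\,d\rho_3=\frac{\langle T_{\rho_3}h,\lambda h\rangle}{\lambda}\le\frac{\|g\|_\cH^2}{4\lambda}\le\frac{\Delta^2}{\lambda}.\qedhere
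\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:dimred}}

For i.i.d.\ square integrable elements $\xi_1,\dots,\xi_n$ of a separable Hilbert space, expanding the square gives
\begin{equation}\label{eq:var}
\E\Big\|\frac1n\sum_{i=1}^n\xi_i-\E\xi_1\Big\|^2\le\frac{\E\|\xi_1\|^2}{n}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Let $A=T_{\tilde\rho}+\lambda I$ and define
\[
U=\frac{1}{\sqrt\lambda}\big\|A^{-1/2}(T_{\tilde\rho}-T_{\rho_n^*})\big\|_2,\qquad
V=\Big\|\int\big(y-f_\lambda(x)\big)K_x\,d(\rho_n^*-\tilde\rho)\Big\|_\cH.
\]
For $U$, apply \eqref{eq:var} to the rank one operators $\xi_i\colon g\mapsto\langle g,K_{X_i^*}\rangle A^{-1/2}K_{X_i^*}$. They satisfy $\E\|\xi_1\|_2^2=\E\langle A^{-1}K_{X_1^*},K_{X_1^*}\rangle=\cN(\lambda)$. For $V$, apply it to $\xi_i=(Y_i-f_\lambda(X_i^*))K_{X_i^*}$. Here $\E\|\xi_1\|_\cH^2=\int(y-f_\lambda)^2\,d\tilde\rho\le M^2$, by comparing the minimizer $f_\lambda$ with the zero function. This proves both moment bounds.

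Now put $\varepsilon=\|\hat P_n-P\|_{\op}$ and $h=\hat f-f_\lambda$, and define $a,b\ge0$ by
\[
a^2=\int h^2\,d\tilde\rho+\lambda\|h\|_\cH^2=\|A^{1/2}h\|_\cH^2,\qquad
b^2=\int h^2\,d\rho_n^*+\lambda\|h\|_\cH^2.
\]
Subtracting the normal equations for $\hat\rho_n$ and $\tilde\rho$ with $g=h$ gives
\[
b^2=\int(y-\hat f)\,h\,d(\hat\rho_n-\rho_n^*)+\int(y-f_\lambda)\,h\,d(\rho_n^*-\tilde\rho)
\le\big(B(\hat f)S_n\varepsilon+V\big)\|h\|_\cH.
\]
For the first integral we used \eqref{eq:product} and $|\hat X_i-X_i^*|\le\varepsilon|X_i|$, and for the second $h(x)=\langle h,K_x\rangle$. As $\sqrt\lambda\|h\|_\cH\le b$, we obtain $b\le(B(\hat f)S_n\varepsilon+V)/\sqrt\lambda$. Next, by the Cauchy--Schwarz inequality,
\[
a^2-b^2=\big\langle A^{-1/2}(T_{\tilde\rho}-T_{\rho_n^*})h,\,A^{1/2}h\big\rangle
\le U\sqrt\lambda\,\|h\|_\cH\,a\le Ub\,(a+b),
\]
so $a\le(1+U)b$. Finally, the triangle inequality through $\hat f\circ P$ shows that
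\[
\|\hat f\circ\hat P_n-f_\lambda\circ P\|_{L^2(\rho_X)}\le\|\hat f\|_{\Lip}\,S\varepsilon+a.
\]
The claim follows because $\|\hat f\|_{\Lip}\le B(\hat f)$ and $(1+U)/\sqrt\lambda\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pca}]
Let $\hat\Sigma=\frac1n\sum_iX_iX_i^\top$. Among orthogonal projections $Q$ of rank $d$, the map $P$ maximizes $\Tr(\Sigma Q)$ and $\hat P_n$ maximizes $\Tr(\hat\Sigma Q)$. In particular, $P$ projects onto the span of $e_1,\dots,e_d$, where $(e_j)$ is an orthonormal basis with $\Sigma e_j=\sigma_je_j$. The numbers $q_j=e_j^\top\hat P_ne_j$ lie in $[0,1]$ and sum to $d$, so
\[
\sum_{j>d}q_j=\sum_{j\le d}(1-q_j)=d-\Tr(P\hat P_n)=\tfrac12\|P-\hat P_n\|_2^2.
\]
It follows that
\[
\frac\gamma2\|P-\hat P_n\|_2^2\le\sum_{j\le d}\sigma_j(1-q_j)-\sum_{j>d}\sigma_jq_j
=\Tr\big(\Sigma(P-\hat P_n)\big)\le\Tr\big((\Sigma-\hat\Sigma)(P-\hat P_n)\big).
\]
By the Cauchy--Schwarz inequality, $\|P-\hat P_n\|_2\le2\|\Sigma-\hat\Sigma\|_2/\gamma$. It remains to apply \eqref{eq:var} to $\xi_i=X_iX_i^\top$, for which $\|\xi_i\|_2^2=|X_i|^4$.
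\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pca}]
By the moment bounds in Proposition~\ref{prop:general} and Lemma~\ref{lem:pca} and by Markov's inequality, each of
\[
U^2\le\frac1\eta,\qquad V^2\le\frac{3M^2}{\eta n},\qquad\|\hat P_n-P\|_{\op}^2\le\frac{3\Gamma^2}{\eta n}
\]
fails with probability at most $\eta/3$. Suppose that all three hold. Then $1+U\le2/\sqrt\eta$, and Proposition~\ref{prop:general} together with the bound on $f_\lambda-f_{\tilde\rho}$ gives
\[
\|\hat f\circ\hat P_n-f_{\tilde\rho}\circ P\|_{L^2(\rho_X)}^2
\le\frac{24\big(\Gamma B(\hat f)(S+S_n)+M\big)^2}{\eta^2n\lambda}+2C\lambda^\beta.
\]
We have $\Gamma S^2=\Gamma\Tr\Sigma\ge\Gamma\gamma\ge1$ and $B(\hat f)\ge1$, hence $M\le M\sqrt\Gamma\,B(\hat f)(S+S_n)$. The stated constant now results from
\[
(S+S_n)^2\le2(S^2+S_n^2)\qquad\text{and}\qquad
B(\hat f)^2\le(2+L^2+L^2M^2)\big(\|\hat f\|_{\Lip}^2+\|\hat f\|_\infty^2+1\big).
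\]
Clipping cannot increase the error, because $|f_{\tilde\rho}|\le M$.
\end{proof}

\end{document}
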